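# The Size of Boundary Sets in Version Spaces and ATMS's

Claude

*Autonomous unpublished manuscript*

## Abstract

The version space algorithm and the assumption-based truth maintenance system (ATMS) rest on the same operation, the meet of convex spaces represented by boundary sets. An example of Haussler, a product of independent two-way choices, shows that this operation can produce exponentially large boundaries. This paper proves that, in every finite lattice, that example is the only cause of superpolynomial growth. If no large copy of it can be selected from the operands consistently with all of them, then the boundary of the meet has size polynomial in the input. Neither the number of operands nor the size of their boundaries is restricted. It follows that every class of such problems closed under three natural reductions has either polynomial or exponential growth, which extends a theorem of Balas and Yu on graphs. A second bound controls all intermediate results, in every order of merging. We apply the results to version spaces, to label propagation, and to disjunctions in the extended ATMS.

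## 1 Introduction

Gunter, Ngair, Panangaden and Subramanian [GNPS90] observed that version space merging [Mit78, Hir90] and the label updates of the ATMS [dK86a, dK86b] are lattice operations on convex spaces. They also found the exact condition under which the meet preserves *finite* boundary sets. An implementation needs more than this, since the boundary sets must also be *small*. Joins cause no difficulty, because their sizes add. Under meets the sizes can multiply, and Haussler [Hau88] gave $k$ negative examples whose version space has $2^k$ most general concepts. Later work avoided the problem by changing the representation [Hir92, HMP97].

Two questions remain. Is Haussler's example the only reason for a meet to become large? And is there a condition on the operands alone that keeps the boundary set algorithms polynomial?

We first answer both questions for arbitrary finite lattices. Suppose that the lattice has $n$ join-irreducible elements and that the upper boundaries to be merged have $s$ members in all. A *pattern* of size $k$ is a choice of two members from each of $k$ boundaries which reproduces Haussler's example. It is *live* if the remaining operands permit all of its $2^k$ combinations. We prove that if no live pattern has size greater than $\kappa$, then the upper boundary of the meet has at most

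$$(n+s)^{f(\kappa)}$$

members, where $f$ depends on $\kappa$ alone. If no pattern at all has size greater than $\kappa^*$, then the exponent $12(\kappa^*)^2+17\kappa^*$ suffices, for the result and for every intermediate result.

The closest earlier work is in graph theory. Balas and Yu [BY89], following Farber [Far89], proved that a graph with no large induced matching has polynomially many maximal independent sets; see also [Ale07]. Yolov [Yol16] bounded the number of maximal independent sets of a hypergraph by the number of its "semi-matchings", and obtained a bound in terms of matching minors when edges have bounded size. In our language, these results concern operands whose members each omit a single element of a Boolean lattice. The members of a general boundary set, such as an ATMS label, overlap arbitrarily, and rewriting just one of these sets as a hypergraph can require exponentially many edges of unbounded size. We borrow two devices from this literature, deleting elements in a fixed order (which goes back to [TIAS77]) and keeping both sides of an exchange [Yol16]. The main new step is Lemma 3, which gives a short description of the possibly very large set of operands affected by an exchange.

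We then apply the bounds to the two systems. For version spaces over distributive lattices we also give a sharper bound, by the counting method of Sauer, Shelah and Pajor [Sau72, She72, Paj85]. For the ATMS we bound the label computed from a justification and from a disjunction.

Section 2 fixes the order-theoretic setting. Section 3 defines patterns and proves the two bounds and the dichotomy. Sections 4 and 5 treat version spaces and ATMS's, and Section 6 states what is left open.

## 2 Mathematical Background

In this section we reduce the size of a meet to a question about families of sets. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

### Order Structures.

For a subset $C$ of a finite lattice $P$, let $\downarrow C$ and $\uparrow C$ be its downward and upward closures. The set $C$ is a *convex space* if $C={\uparrow C}\cap{\downarrow C}$. Its *boundary sets* are $\mathcal{MAX}(C)$ and $\mathcal{MIN}(C)$, the sets of its maximal and minimal elements. The meet of convex spaces is their intersection.

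**Lemma 1** *If $C_1,\ldots,C_m$ are convex spaces, then every maximal element of $\bigcap_i C_i$ is a maximal element of $\bigcap_i{\downarrow\mathcal{MAX}(C_i)}$.*

Proof: The first set is the intersection of the second with the upward closed set $\bigcap_i{\uparrow C_i}$. □

It is therefore enough to study intersections of downward closed sets. Results for lower boundaries follow by reversing the order.

Every element of $P$ is the join of the join-irreducible elements below it. We identify it with that set of join-irreducibles, so that order becomes inclusion and meet becomes intersection. When $P$ is distributive, the sets that occur are exactly the downward closed sets of join-irreducibles.

### Merge Problems.

**Definition:** A *merge problem* $(V,\mathcal L)$ consists of a finite set $V$ and an indexed collection $\mathcal L=(L_1,\ldots,L_m)$ of nonempty finite families of sets, called *lists*. A list *covers* a set $X$ if one of its members contains $X$. A *face* is a subset of $V$ covered by every list, and a *facet* is a maximal face. We put $n=|V|$ and $s=\sum_i|L_i|$. □

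Take $V$ to be the join-irreducibles of $P$ and $L_i=\mathcal{MAX}(C_i)$. The facets are then the maximal elements of $\bigcap_i{\downarrow L_i}$, so their number bounds the upper boundary of the meet.

We allow members to contain elements outside $V$. This lets us shrink $V$ during a proof without altering the members.

## 3 Convex Spaces

In this section we bound the number of facets of a merge problem $(V,\mathcal L)$. We assume $n,m\ge1$, write $D=n+s$, and fix a linear order on $V$.

### Patterns.

**Definition:** A *pattern of size $k$* consists of $k$ different lists, two members from each of them, and a set $X\subseteq V$ of $2k$ *witnesses*. The witnesses are matched one-to-one with the chosen members, and each chosen member contains all of $X$ except its own witness. The witnesses thus form $k$ pairs, one for each list.

The pattern is *live* if every set consisting of one witness from each pair is a face. We write $\kappa$ for the largest size of a live pattern and $\kappa^*$ for the largest size of any pattern. □

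In a lattice, $2k$ members have witnesses exactly when none of them lies above the meet of the others.

**Example:** Let $H_k$ have $V=\{a_1,b_1,\ldots,a_k,b_k\}$ and lists $\{V-a_i,\,V-b_i\}$. It has $n=s=2k$ and $2^k$ facets. This is Haussler's example. □

**Example:** Given a graph on $V$, take the list $\{V-x,\,V-y\}$ for each edge $xy$. The facets are the maximal independent sets. A pattern is a matching, and a live pattern is an induced matching. □

### Exchanges.

We will count facets by giving each of them a short description. The description passes through a sequence of problems of the following kind.

**Definition:** A *refinement* of $(V,\mathcal L)$ is a merge problem $(W,\mathcal M)$ with $W\subseteq V$ in which each list is a sublist of a designated list of $\mathcal L$, its *parent*. Every list of $\mathcal L$ must be the parent of at least one list of $\mathcal M$.

An *exchange* at a facet $I$ of $(W,\mathcal M)$ is a pair $(v,u)$, with $v\in I$ and $u\in W\setminus I$, such that $I-v+u$ is a face. The exchange *splits* a list if that list does not cover $I+u$. □

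Every face of a refinement is a face of $(V,\mathcal L)$. Every exchange splits at least one list, because $I$ is a facet. The first lemma produces many exchanges at the same facet.

**Lemma 2** *Let $I$ be a facet of $(W,\mathcal M)$ and let $k\ge1$. There are pairs $(v_1,u_1),\ldots,(v_r,u_r)$ with $r\le k$, and a set $W'\subseteq W$ determined by $W$, $k$ and these pairs, such that:*

1. *$I'=I\cap W'$ is a facet of $(W',\mathcal M)$;*
2. *the pairs are exchanges at $I'$, and the $v_i$ are distinct;*
3. *if $r<k$, then $I'=\{v_1,\ldots,v_r\}$;*
4. *$I$ is determined by $W$, $\mathcal M$, $W'$ and $I'$.*

Proof: Start with $W'=W$ and visit the elements $x$ of $W$ in order, keeping $I\cap W'$ a facet of $(W',\mathcal M)$.

If $x$ has already been recorded as some $u_i$, pass over it. Otherwise, if $(I\cap W')-x$ is a facet of $(W'-x,\mathcal M)$, delete $x$ from $W'$. In the remaining case there is $u\in W'-x$ outside $I$ such that $(I\cap W')-x+u$ is a face. Since $I\cap W'$ is a facet, this forces $x\in I$. Record $(x,u)$ and keep $x$. Stop when $k$ pairs are recorded or all elements have been visited.

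The final $W'$ consists of the recorded elements and, if $r=k$, all elements of $W$ after $v_k$. This gives 1 and 3. Subsets of faces are faces, which gives 2.

For 4, undo the deletions in reverse order. When $x$ is restored, it belongs to $I$ if and only if adding it to the current facet gives a face. □

An exchange may split any number of lists, so we cannot afford to name them all. The next lemma shows that, for one of the exchanges, a few elements and a few parents identify them.

**Lemma 3** *Suppose that $k>\kappa$. Let $(v_1,u_1),\ldots,(v_k,u_k)$ be exchanges at a facet $I$ of a refinement, with the $v_i$ distinct. Then there are an index $i$, a set $A\subseteq I$ consisting of $v_1,\ldots,v_k$ and at most $k-1$ further elements, and a set $E$ of at most $k-1$ parents, with the following property. A list whose parent is not in $E$ is split by $(v_i,u_i)$ if and only if it does not cover $A+u_i$.*

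Proof: We try to construct a live pattern of size $k$. Begin with $A=\{v_1,\ldots,v_k\}$ and $Y=I$, and with all indices and parents unused. A *candidate* is a triple $(i,M,h)$ such that:

- $i$ is an unused index;
- $M$ is a list with an unused parent, and $(v_i,u_i)$ splits $M$;
- $h\in M$ and $A+u_i\subseteq h$.

We maintain two conditions: $A\subseteq Y\subseteq I$, and no candidate has $Y\subseteq h$. They hold initially, because a split list has no member containing $I+u_i$.

Suppose that some unused index $i$ has no candidate. Let $E$ be the set of used parents, and consider a list with parent outside $E$. If $(v_i,u_i)$ splits it, then it does not cover $A+u_i$. If not, then it covers $I+u_i$, which contains $A+u_i$. This is the required conclusion.

Otherwise choose, among all candidates, a triple $(i,M,h)$ with $|h\cap Y|$ as large as possible. Choose $a_i\in Y\setminus h$, put $M_i=M$ and $h_i=h$, and mark $i$ and the parent of $M$ as used. Replace $A$ by $A+a_i$ and $Y$ by $(Y\cap h)+a_i$.

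The first condition is preserved. Every new candidate was already a candidate before this step. If its member contained the new $Y$, it would have met the old $Y$ in more elements than $h$ did. So the second condition is preserved as well.

It remains to show that this step cannot occur $k$ times. Suppose it does, and let

$$X=\{v_1,a_1,\ldots,v_k,a_k\}.$$

These elements are distinct, since each $a_i$ was chosen outside the current $A$. The member $h_i$ omits $a_i$. It contains every $v_j$ and every $a_j$ chosen earlier, because these were in $A$. It contains every $a_j$ chosen later, because these lie in $h_i+a_i$ and differ from $a_i$.

The list $M_i$ also has a member $g_i\supseteq I-v_i+u_i$. This member omits $v_i$, because $M_i$ is split, and it contains the rest of $X$. The parents of the $M_i$ are distinct, so the $g_i$ and $h_i$ form a pattern of size $k$ in $(V,\mathcal L)$. It is live because $X\subseteq I$. This contradicts $k>\kappa$. □

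Given an exchange $(v,u)$ and a list $M$, define

$$M^{vu}=\{h\in M\mid v\in h,\ u\in h\},$$
$$M^{v}=\{h\in M\mid v\in h,\ u\notin h\},\qquad M^{u}=\{h\in M\mid u\in h,\ v\notin h\}.$$

**Lemma 4** *Let $(v,u)$ be an exchange at a facet $I$ of a refinement $(W,\mathcal M)$. Replace each list $M$ that is not split by $M^{vu}$, and each split list by the two lists $M^v$ and $M^u$. Then:*

1. *every new list covers $I-v$;*
2. *if any of the lists $M^u$ are discarded, and $W$ is replaced by any set between $I-v$ and $W\setminus\{v,u\}$, then $I-v$ is a facet of the resulting refinement.*

Proof: 1. A list that is not split has a member containing $I+u$. A split list has a member containing $I$ and a member containing $I-v+u$. Neither contains $I+u$, so they belong to $M^v$ and $M^u$ respectively.

2. Suppose that $I-v+x$ is a face of the new problem. Each old list $M$ then covers $I+x$, by a member of $M^{vu}$ or of $M^v$. Hence $x\in I$. Also $x\ne v$, so $x\in I-v$. □

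### The size of a meet.

We can now prove the main result.

**Theorem 5** *There is a nondecreasing function $f$, with $f(\kappa)=2^{O(\kappa^2)}$, such that every merge problem has at most $(n+s)^{f(\kappa)}$ facets.*

Proof: Put $k=\kappa+1$. We describe a procedure that is applied to a facet, bound its length, and then count its possible records.

*The procedure.* We maintain a refinement $(W,\mathcal M)$ and a facet $I$ of it, starting with $(V,\mathcal L)$ and the given facet. Each list carries a sequence of elements, its *history*, which is initially empty. Round $j$ consists of the following steps.

1. Apply Lemma 2 to obtain $W'$ and $I'$. If there are fewer than $k$ exchanges, stop. Otherwise select an exchange by Lemma 3. From now on $(v_j,u_j)$ denotes the exchange selected in round $j$.
2. Replace the lists as in Lemma 4. The list $M^{vu}$ inherits the history of $M$. The lists $M^v$ and $M^u$ append $v_j$ and $u_j$ to it respectively. Discard $M^u$ if its history contains more than $4k$ of the elements $u_1,\ldots,u_j$.
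3. Choose a list $M_j$ that was split in this round, and let $\lambda_j$ be its parent. From every new list with parent $\lambda_j$, *name* one member containing $I'-v_j$.
4. The new $W$ is the intersection of $W'\setminus\{v_j,u_j\}$ with the named members. The new facet is $I'-v_j$.

Lemma 4 shows that this is again a facet of a refinement. The ground set shrinks, so the procedure stops, say after $t$ complete rounds. The pairs $\{v_j,u_j\}$ are disjoint.

A member named in round $j$ contains every later ground set. Its list is therefore never split again, and the member is never removed. Consequently the parents $\lambda_1,\ldots,\lambda_t$ are distinct.

Call a set $\sigma$ a *selection* if it consists of one element from each of the $t$ pairs. Call it *light* if it contains at most $4k$ of the $u_j$. Given an original list and a light selection, we can follow the list through the rounds, taking at each split the part indicated by $\sigma$. That part is never discarded, and it is nonempty by Lemma 4. Any member of the final list has the following property:

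> $(*)$ It contains $\sigma$. For each round in which the followed list was split, it omits the element of that round's pair which is not in $\sigma$.

In particular, every light selection is a face of $(V,\mathcal L)$.

*The number of rounds.* Call round $j$ *short* if the history of $M_j$, before its split, has fewer than $2k$ entries. Call it *long* otherwise.

Join short rounds $i<j$ by an edge if the history of $M_j$ contains $v_i$ or $u_i$. Each round has fewer than $2k$ earlier neighbors, so this graph can be properly colored with $2k$ colors. If there are more than $2k\kappa$ short rounds, then some $k$ of them are pairwise nonadjacent.

For each of these rounds $j$, take the members named from $M_j^v$ and $M_j^u$. The second list was not discarded, since the round is short. Within the pair $\{v_j,u_j\}$, the first member omits exactly $u_j$ and the second omits exactly $v_j$. Both contain all later pairs, by step 4. Both contain the pairs of the earlier chosen rounds, because the ancestors of $M_j$ were not split in those rounds.

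These members form a pattern of size $k$. Every choice of one witness from each pair extends to a light selection, so the pattern is live. This is impossible, and hence there are at most $2k\kappa$ short rounds.

For a long round $j$, let $C_j$ be the set of the first $2k$ entries in the history of $M_j$. A uniformly random selection contains $C_j$ with probability $4^{-k}$. If there are more than $\kappa4^k$ long rounds, then some selection contains $C_j$ for $k$ long rounds $j$. Since $|C_j|=2k$, we can choose two elements from each of these $k$ sets, with all choices distinct. Let $X$ be the set of the $2k$ chosen elements.

Let $x$ be an element chosen from $C_j$. Extend $C_j\cup X$ to a selection $\sigma$ by taking $v_i$ from every remaining pair. Obtain $\sigma'$ from $\sigma$ by replacing $x$ with the other element of its pair. Both selections are light, because $|C_j\cup X|\le4k$.

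Follow $\lambda_j$ along $\sigma'$. Until the round of $x$, this traces the ancestors of $M_j$, since $\sigma'$ contains every earlier entry of the history. So the followed list is split in the round of $x$. By $(*)$, the list $\lambda_j$ has a member that omits $x$ and contains $X-x$.

Doing this for all $x\in X$ gives a pattern of size $k$. It is live because $X$ lies in a light selection. This too is impossible, and we conclude that

$$t\le T:=\kappa\,(2k+4^k).$$

*The count.* Two lists with the same parent diverged at some split, so their histories contain different sets of elements $u_j$. Each parent therefore has at most $B=(T+1)^{4k}$ lists at any time. For each complete round we record the following data.

| Data | Number of possibilities |
|---|---|
| the $k$ pairs of Lemma 2 | at most $D^{2k}$ |
| the index of Lemma 3 | at most $k\le m+1\le D$ |
| the further elements of $A$, and the set $E$ | at most $D^{2\kappa}$ |
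| which lists with parent in $E$ are split | at most $2^{\kappa B}\le D^{\kappa B}$ |
| $\lambda_j$ and the named members | fewer than $D^{1+B}$ |

By Lemma 3, this record and the current refinement determine which lists are split, and hence determine the next refinement. There are fewer than $D^{k(B+4)}$ possible records at each round. So there are at most $D^{Tk(B+4)}$ sequences of at most $T$ records. At the stop we record the remaining pairs, of which there are at most $\kappa$. This has at most $(n^2+1)^\kappa\le D^{2\kappa}$ possibilities.

The records determine the original facet. Reading them forward gives all the refinements and all the sets $W'$. Part 3 of Lemma 2 gives the last $I'$. We then work backward, using part 4 to recover each $I$ from its $I'$, and restoring $v_j$ to obtain the $I'$ of round $j$. We may therefore take

$$f(\kappa)=Tk(B+4)+2\kappa.\qquad\square$$

### Intermediate results.

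A pattern that is not live for the whole problem is still live for its own $k$ lists. An algorithm that merges the operands a few at a time is therefore governed by $\kappa^*$. For this parameter a simpler procedure gives a much smaller exponent.

**Theorem 6** *Every merge problem has at most $(n+s)^{12(\kappa^*)^2+17\kappa^*}$ facets.*

Proof: Put $k=\kappa^*+1$. Run the preceding procedure, but discard *every* list $M^u$, so that each parent has exactly one list. In round $j$ choose a split list $M_j$ with parent $\lambda_j$. Name members $h_j\in M_j^v$ and $g_j\in M_j^u$ containing $I'-v_j$, and take $W'\cap h_j\cap g_j$ as the new ground set. As before, $h_j$ prevents this list from being split again, so the $\lambda_j$ are distinct.

Join rounds $i<j$ by an edge if the list with parent $\lambda_j$ was split in round $i$. For pairwise nonadjacent rounds, the members $h_j,g_j$ form a pattern with witnesses $u_j,v_j$, just as for the short rounds above. So an independent set in this graph has size at most $\kappa^*$.

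For an edge $i<j$, apply Lemma 4 to the list with parent $\lambda_j$ in round $i$. It gives a member $g_{ij}$ of $\lambda_j$ that omits $v_i$ and contains the facet produced by that round. Hence $g_{ij}$ contains every later $v_l$. It also contains every earlier $v_l$, as do all members of the lists present in round $i$. For the same reasons, $g_j$ omits $v_j$ and contains every other $v_l$.

A matching in the graph therefore gives a pattern of the same size: for each of its edges $i<j$, use the members $g_{ij},g_j$ of $\lambda_j$ with witnesses $v_i,v_j$. So a matching has at most $\kappa^*$ edges. The rounds outside a maximal matching are independent, and it follows that there are at most $3\kappa^*$ complete rounds.

A list that does not cover $A+u$ is always split. So in place of $E$ it suffices to record those parents in $E$ whose lists are split. The number of records for one round is then less than

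$$D^{2k}\cdot D\cdot D^{\kappa^*}\cdot D^{\kappa^*}\cdot D^2=D^{4\kappa^*+5}.$$

The last record has at most $D^{2\kappa^*}$ possibilities, and the facet is recovered as before. The total exponent is $3\kappa^*(4\kappa^*+5)+2\kappa^*$. □

**Corollary 7** *Suppose that lists are merged two at a time, by forming pairwise intersections and retaining the maximal ones. In every order and bracketing, the computation takes time $(n+s)^{O((\kappa^*)^2+1)}$.*

Proof: Each intermediate result is the set of facets of a subcollection of $\mathcal L$. Passing to a subcollection increases neither $s$ nor $\kappa^*$. There are $m-1$ steps, each polynomial in $n$ and the sizes of its operands. □

### The dichotomy.

**Definition:** A class of merge problems, considered up to isomorphism, is *hereditary* if it is closed under:

1. deleting a member from a list that has another member;
2. deleting an element from $V$ and from all members;
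3. deleting a list whose removal does not change the faces. □

**Corollary 8** *For a hereditary class, exactly one of the following holds:*

1. *there is a constant $c$ such that every problem in the class has at most $(n+s)^c$ facets;*
2. *the class contains $H_k$ for every $k\ge1$.*

Proof: If $\kappa$ is bounded on the class, Theorem 5 gives 1. Otherwise the class has a live pattern of every size $k$. Reduce its $k$ lists to the chosen members, and delete all elements other than the witnesses. By liveness, every other list covers all faces of these $k$ lists, so the other lists can be deleted. What remains is $H_k$. The two alternatives are exclusive, since $H_k$ has $2^{(n+s)/4}$ facets. □

Two examples show what cannot be improved. First, $n$ cannot be removed from the bounds. Take $V=\{0,1\}^m$, and let $L_i$ consist of the two halves of $V$ determined by coordinate $i$. The members of a list are disjoint, so $\kappa^*=1$. Yet $s=2m$ and there are $2^m$ facets.

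Second, the exponent must be at least $\kappa$. Divide $V$ into $k$ blocks of size $b\ge2$, and for each block take the list of sets $V-x$ with $x$ in that block. Then $\kappa=\kappa^*=k$ and $n=s=kb$, and there are $b^k$ facets.

## 4 Version Spaces

We now apply these results to concept learning. Let the concept space be finite, closed under intersection, and contain the set of all instances. As in [GNPS90], let $\mathcal K(\Gamma,\Delta)$ be the set of concepts that contain the positive instances $\Gamma$ and avoid the negative instances $\Delta$.

### Merging version spaces.

The concepts containing $\Gamma$ form a lattice $P_\Gamma$. Let $n$ be its number of join-irreducibles. The operands may be the spaces $\mathcal K(\Gamma,\{x\})$ for $x\in\Delta$. In Hirsh's framework [Hir90] they may also be other convex spaces, arising from ambiguous data or from domain knowledge. Lemma 1, Theorem 5 and Corollary 7 give the following.

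**Corollary 9** *Let $C_1,\ldots,C_m$ be nonempty convex spaces in $P_\Gamma$ whose upper boundaries have $s$ members in all, and let $\kappa,\kappa^*$ be the parameters of those boundaries. Then the merged space has at most $(n+s)^{f(\kappa)}$ most general concepts. For fixed $\kappa^*$, the upper boundaries can be merged in polynomial time in any order.* □

### Distributive concept spaces.

For conjunctions over Boolean, linearly ordered or tree-structured attributes, $P_\Gamma$ is a product of chains once $\Gamma$ is nonempty. More generally, suppose that $P_\Gamma$ is distributive. For ordinary negative examples we can then obtain a linear exponent, and the obstruction is a subset of the examples themselves.

Represent concepts as downward closed sets of join-irreducibles. Represent a negative instance by the least concept $e\in P_\Gamma$ that contains it. A concept $p$ avoids the instance exactly when $e\not\subseteq p$. The upper boundary for this one example has one member for each maximal element of $e$, so $s$ is the total number of these maximal elements.

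**Definition:** Let $\eta$ be the largest $k$ for which there are negative examples $e_1,\ldots,e_k$, each having two maximal elements that belong to none of the other $k-1$ examples. □

**Theorem 10** *If $P_\Gamma$ is distributive, then*

$$2^\eta\ \le\ \max_{\Delta'\subseteq\Delta}\,|\mathcal{MAX}(\mathcal K(\Gamma,\Delta'))|\ \le\ \sum_{i\le\eta}\binom si .$$

Proof: For the lower bound, take $\eta$ examples as in the definition. The $2\eta$ distinguished elements are maximal in their union. Removing one element of each pair from the union gives a concept consistent with these examples. The union of two different such concepts contains some $e_i$. So they lie below $2^\eta$ different maximal consistent concepts.

For the upper bound, fix $\Delta'$. A *mark* is a pair $(e,a)$, where $e$ is an example in $\Delta'$ and $a$ is maximal in $e$. There are at most $s$ marks. A concept $p$ *satisfies* $(e,a)$ if $e\setminus p=\{a\}$.

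Let $F$ be a nonempty family of maximal consistent concepts. Call a set of marks $\{(e_i,a_i)\}$ *free in $F$* if:

- the $a_i$ are distinct, and each belongs to some concept of $F$;
- for every subset of these marks, some $p\in F$ satisfies exactly that subset and contains all elements strictly below any $a_i$.

We show by induction, following [Paj85], that there are at least $|F|$ free sets. The empty set is free, which settles $|F|=1$.

If $|F|>1$, choose $a$ minimal among the elements that belong to some but not all concepts of $F$. Everything strictly below $a$ then belongs to every concept of $F$. Take $p\in F$ with $a\notin p$. The set $p+a$ is a concept, and it is inconsistent by the maximality of $p$. So $e\setminus p=\{a\}$ for some example $e$. Since $p$ is downward closed, $a$ is maximal in $e$.

Divide $F$ into the concepts $F_1$ that satisfy $(e,a)$ and the remainder $F_0$. Both parts are nonempty. A set free in either part is free in $F$ and does not contain $(e,a)$. A set free in both parts has no mark with element $a$, because no concept of $F_1$ contains $a$. Adding $(e,a)$ to it therefore gives another set free in $F$. So the number of sets free in $F$ is at least the sum of the numbers for $F_0$ and $F_1$, which completes the induction.

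It remains to show that a free set has at most $\eta$ marks. A concept satisfying all of them omits $a_i$ and contains $e_j-a_j$. Hence $a_i\notin e_j$ for $i\ne j$.

Next take a concept $p_i$, as in the definition, satisfying all the marks except the $i$th. The set $e_i\setminus p_i$ is nonempty, differs from $\{a_i\}$, and has no element strictly below $a_i$. It therefore contains a maximal element $b_i\ne a_i$ of $e_i$. If $b_i\in e_j$ for some $j\ne i$, then $b_i=a_j$, contradicting $a_j\notin e_i$. So the pairs $a_i,b_i$ meet the definition of $\eta$. □

## 5 Assumption-based TMS's

The labels of an ATMS are arbitrary antichains of environments, so here the general theorems of Section 3 are needed. Let $\mathcal A$ be the set of assumptions. Environments are ordered by reverse inclusion, and we represent an environment $p$ by its complement $\mathcal A\setminus p$. The facets of a collection of labels then correspond to the minimal unions of one environment from each label. Removing inconsistent environments only reduces their number.

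### Basic ATMS.

Consider a justification $X_1,\ldots,X_m\Rightarrow Y$ whose antecedents have nonempty labels. A pattern consists of $k$ antecedents and two environments from each of their labels, such that each of the $2k$ environments has a witness assumption that occurs in none of the others. It is live if, whichever witness is withheld from each pair, every antecedent has an environment avoiding all the withheld assumptions.

**Corollary 11** *If the labels of the antecedents have $s$ environments in all, then the justification contributes at most $(|\mathcal A|+s)^{f(\kappa)}$ environments to the label of $Y$. For fixed $\kappa^*$, this contribution is computed in polynomial time in any order of the antecedents.* □

The reductions in Corollary 8 have a direct meaning when each environment of an antecedent is supplied by its own justification. They retract a justification, turn an assumption into a premise, and remove a redundant antecedent. A class of label updates closed under these operations either has polynomially bounded results or includes the computation of $\bigwedge_{i\le k}(A_i\vee B_i)$ for every $k$.

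### Extended ATMS.

A disjunction $\mathit{choose}(t_1,\ldots,t_m)$ of environments is handled in [GNPS90] by the operator

$$\Phi_T(C)=\{p\mid p\cup t_j\in C\text{ for all }j\},\qquad T=\{t_1,\ldots,t_m\}.$$

Theorem 36 of that paper states that, if $C$ is downward closed with label $S$, then $\Phi_T(C)$ is the meet of the $m$ downward closed sets generated by

$$L_j=\{q\setminus t_j\mid q\in S\}.$$

For nonempty $S$ and $T$, this is a merge problem with $s\le|S|\,|T|$.

**Corollary 12** *Let $\kappa$ and $\kappa^*$ be the parameters of the lists $L_j$. The label of $\Phi_T(C)$ has at most $(|\mathcal A|+|S|\,|T|)^{f(\kappa)}$ environments. For fixed $\kappa^*$, it is computed in polynomial time in any order of the disjuncts.* □

The last condition can be checked before the update begins. To decide whether $\kappa^*<k$, it suffices to examine at most $s^{2k}$ choices of environments and to test each choice for witnesses.

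## 6 Conclusions

We have determined when the meet of convex spaces in finite lattices preserves polynomial representability. For a hereditary class it does so exactly when the class omits some instance of Haussler's example. The same argument covers version space merging, label propagation through a justification, and the treatment of a disjunction, with no restriction on the number or form of the operands.

Three matters are not settled here. The exponents are probably not optimal, since our lower bound is only linear in the size of the largest pattern. The theorems concern a single meet of arbitrarily many operands, and applying them repeatedly gives polynomial bounds only for networks of bounded depth. Finally, a pattern may be exposed by deleting members of lists. For hypergraphs this is more permissive than taking a minor, so Theorem 5 does not decide whether Yolov's polynomial bound for excluded matching minors holds when edges have unbounded size.
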